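# Testing Inclusion of Equal-Length Pattern Languages: An Exact Alphabet Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In an equal-length relational pattern, related variables must be replaced by strings of the same length. Over three or more letters, substitutions of length at most 2 are known to decide inclusion between two such patterns that have the same pattern string. We ask how many letters a test with bounded substitutions needs when the pattern strings may differ.

Suppose the first pattern has at most $d$ more terminal symbols than the second. We show that the answer is exactly $d+3$. With at least $d+3$ letters, substitutions of exponential length suffice; for non-erasing patterns, exponential length is also necessary and inclusion is $\Pi_2^p$-complete. With between $2$ and $d+2$ letters, no computable length suffices. In particular, inclusion of equal-length pattern languages is undecidable over every finite non-unary alphabet, both with and without erasing. The same construction shows that equivalence of erasing equal-length patterns is undecidable over two letters, and that over two letters one cannot decide whether two non-erasing patterns agree on all sufficiently long strings.

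**Keywords:** relational pattern languages, inclusion problem, equivalence problem

## 1. Introduction

A pattern (Angluin, 1980) describes a language by a string of terminal symbols and variables, where repeated variables stand for equal substrings. Variables are replaced by non-empty strings or, in the erasing variant (Shinohara, 1982), by arbitrary strings. Relational patterns (Geilke and Zilles, 2011) admit relations other than equality. Among the weakest of these is *equal length*, which can measure substrings but cannot compare their letters.

Holte, Mousawi and Zilles (2022) showed that short strings decide the equivalence of non-erasing equal-length patterns over three or more letters. Write $L^{(z)}(\alpha)$ for the set of words that a pattern $\alpha$ generates when each variable receives at most $z$ letters. Their proof yields a one-sided test: if $\alpha$ and $\beta$ differ only in their relations, then, for $z=2$,

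$$L^{(z)}(\alpha)\subseteq L(\beta)\quad\text{implies}\quad L(\alpha)\subseteq L(\beta).\tag{$*$}$$

The third letter serves to fill the variables with symbols that cannot be mistaken for terminals.

This paper asks how many letters a test of the form $(*)$ needs for arbitrary $\alpha$ and $\beta$, if $z$ may be any computable function of their lengths. To our knowledge, this question has not been considered. The answer is governed by the *surplus* of the pair, which is the number of terminal occurrences in $\alpha$ minus that in $\beta$. For surplus at most $d$, exactly $d+3$ letters are needed. The three letters of Holte et al. correspond to $d=0$.

Inclusion is undecidable for classical patterns (Jiang et al., 1995; Freydenberger and Reidenbach, 2010). Jansen et al. (2025) extended this to several other relations, each of which can simulate the equality tests in the classical reduction. Equal length offers no such tests, and they list its inclusion problem as open in both the erasing and the non-erasing case. Equivalence of erasing equal-length patterns is decidable over three or more letters (Mousawi and Zilles, 2025). Over two letters, the class is not learnable from positive data (Mousawi and Zilles, 2026), while the decidability of equivalence was left open (Jansen et al., 2025). Nowotka and Wiedenhöft (2025) proved erasing equivalence undecidable for a stronger model, which has both repeated variables and general linear length constraints.

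We proceed as follows. Section 3 states the threshold theorem. Section 4 proves its positive half and determines the complexity of inclusion above the threshold. Section 5, the main part of the paper, proves undecidability below the threshold and thereby settles both inclusion problems of Jansen et al. Section 6 deduces that erasing equivalence is undecidable over two letters and draws consequences for machine teaching. Finally, Section 7 considers whether two patterns can be told apart by arbitrarily *long* strings.

## 2. Preliminaries

Throughout, $\Sigma$ is a finite alphabet with $|\Sigma|\ge2$, and $0\in\mathbb N$. For a vector $g$, we write $|g|$ for the sum of its entries. For a finite list $A$ of vectors, $\operatorname{sum}(A)$ is its sum, and $\langle A\rangle$ is the set of its linear combinations with coefficients in $\mathbb N$. A set $o+\langle A\rangle\subseteq\mathbb N^k$ is *linear*, with *offset* $o$ and *periods* $A$. A finite union of linear sets is *semilinear*. Sets definable in Presburger arithmetic are effectively semilinear (Ginsburg and Spanier, 1966).

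A *pattern* is a pair $\alpha=(p,R)$, where $p$ is a non-empty string of terminals from $\Sigma$ and pairwise distinct variables, and $R$ is a binary relation on these variables. Its length is $|p|$. The language $L(\alpha)$ consists of the words obtained by replacing the variables with non-empty words so that related variables receive words of equal length. Admitting the empty word as a replacement gives the erasing language $L_*(\alpha)$. A superscript $(z)$ restricts replacements to length at most $z$. The connected components of $R$ on the set of variables are the *groups* of $\alpha$.

We use the description by gap vectors of Mousawi and Zilles (2026), which builds on the length tuples of Holte et al. (2022). Let $t=t_1\cdots t_m$ be the word formed by the terminals of $p$. These terminals delimit $m+1$ *gaps*, numbered $0,\dots,m$. Each group has a vector in $\mathbb N^{m+1}$ that counts its variables in each gap. If $A$ lists these vectors, with repetitions, we write $\alpha=[t;A]$. Every finite list of non-zero vectors arises in this way, and zero vectors in a list are ignored. Put

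$$\Gamma(\alpha)=\operatorname{sum}(A)+\langle A\rangle,\qquad \Gamma_*(\alpha)=\langle A\rangle .$$

A *filling* of $g\in\mathbb N^{m+1}$ is a word in $\Sigma^{g_0}t_1\Sigma^{g_1}\cdots t_m\Sigma^{g_m}$. Then $L(\alpha)$ is the set of all fillings of vectors in $\Gamma(\alpha)$.

An *embedding* of $t$ in a word $w$ is an increasing sequence of positions of $w$ that spells $t$. Its *gap vector* counts the unused positions before, between and after them. Thus $w\in L(\alpha)$ iff some embedding of $t$ in $w$ has its gap vector in $\Gamma(\alpha)$. The same statements hold for $L_*$ and $\Gamma_*$.

## 3. Bounded Substitutions and the Inclusion Problem

The *surplus* of a pair $\alpha=[t;A]$, $\beta=[t';A']$ is $|t|-|t'|$. For an alphabet $\Sigma$ and $d\in\mathbb N$, consider the following one-sided relaxation of Condition EQ of Holte et al. (2022).

**Condition INC.** There is a computable function $z$ such that $L^{(z(n))}(\alpha)\subseteq L(\beta)$ implies $L(\alpha)\subseteq L(\beta)$, for all pairs $\alpha,\beta$ of total length at most $n$ and surplus at most $d$.

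The erasing version has $L_*$ in place of $L$.

**Proposition 1** *In either version, $\Sigma$ and $d$ fulfill Condition INC iff inclusion is decidable for pairs of surplus at most $d$.*

**Proof** The condition reduces inclusion to finitely many membership tests. Conversely, suppose inclusion is decidable. For each of the finitely many relevant pairs of total length at most $n$ for which inclusion fails, search for a substitution that witnesses the failure. Let $z(n)$ bound the lengths of the replacements found. ■

Our main result is the following.

**Theorem 2** *In both the erasing and the non-erasing version, $\Sigma$ and $d$ fulfill Condition INC iff $|\Sigma|\ge d+3$.*

It follows from Proposition 1 together with Theorems 4 and 6 below.

## 4. Alphabets With at Least $d+3$ Letters

Holte et al. (2022, Theorem 15) fill each block of variables with a letter different from the two adjacent terminals. With surplus $d$, it is enough to avoid a window of $d+2$ terminals of the *other* pattern.

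**Lemma 3** *Let $|\Sigma|\ge d+3$, $|t|=m$ and $|t'|\ge m-d$. Every $g\in\mathbb N^{m+1}$ has a filling in which all embeddings of $t'$ use only the $m$ positions of the terminals $t_1,\dots,t_m$.*

**Proof** Fill gap $k$ with copies of one letter that differs from all $t'_j$ with $k-d\le j\le k+1$. Fix an embedding of $t'$, and let $\delta=m-|t'|$.

At most $k$ letters of $t'$ are placed up to the end of gap $k$. Indeed, by induction at most $k$ are placed before this gap, and $t'_{k+1}$ cannot be placed in it. For $k=m$ this gives $\delta\ge0$.

Symmetrically, at most $m-k$ letters are placed from the start of gap $k$ onwards, because $t'_{k-\delta}$ cannot be placed in this gap.

Hence a letter $t'_j$ placed in gap $k$ would satisfy $k-\delta<j\le k$. The choice of the filling excludes this. ■

We need a theorem of Huynh (1982, 1986). Inclusion of semilinear sets, given by offsets and periods in binary, is in $\Pi_2^p$. Moreover, if inclusion fails, then it fails on a vector whose bit size is polynomial in the input size.

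**Theorem 4** *Fix $\Sigma$ and $d$ with $|\Sigma|\ge d+3$. In both versions, inclusion for pairs of surplus at most $d$ is in $\Pi_2^p$, and Condition INC holds with $z(n)=2^{n^{O(1)}}$.*

**Proof** Let $\alpha=[t;A]$ and $\beta=[t';A']$. For an embedding $\iota$ of $t'$ in $t$, set $\iota(0)=0$ and $\iota(|t'|+1)=|t|+1$. Define a map on non-negative integer vectors by

$$\pi_\iota(x)_k=\sum_{\iota(k)\le l<\iota(k+1)}x_l .$$

In every filling of $g$, the embedding $\iota$ induces an embedding of $t'$ with gap vector $\pi_\iota(g+\mathbf 1)-\mathbf 1$, where $\mathbf 1$ is the all-ones vector. By Lemma 3, some filling has no other embeddings. Therefore

$$L(\alpha)\subseteq L(\beta)\iff \mathbf 1+\Gamma(\alpha)\subseteq\bigcup_\iota\pi_\iota^{-1}\big(\mathbf 1+\Gamma(\beta)\big).\tag{1}$$

The map $\pi_\iota$ adds up disjoint sets of coordinates. So if $\pi_\iota(x)=y+y'$ with non-negative integer vectors $y,y'$, then $x$ is the sum of a preimage of $y$ and a preimage of $y'$. Consequently,

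$$\pi_\iota^{-1}(o+\langle A'\rangle)=\pi_\iota^{-1}(o)+\langle\pi_\iota^{-1}(A')\rangle .$$

There are at most $(n+1)^d$ embeddings $\iota$, and a vector with entries at most $n+1$ has at most $(n+2)^d$ preimages. Thus (1) is an inclusion of semilinear sets that can be written down in polynomial time.

Huynh's theorem gives membership in $\Pi_2^p$. If inclusion fails, it also gives some $g\in\Gamma(\alpha)$ with entries at most $2^{n^{O(1)}}$ that has a filling outside $L(\beta)$. No variable needs more than $|g|$ letters to generate this filling. The erasing case is identical, with $\Gamma_*$ in place of $\Gamma$. ■

The constant $2$ in $(*)$ does not survive a change of pattern string, even if the terminals stay the same.

**Proposition 5** *Let $|\Sigma|\ge3$. For non-erasing patterns with identical terminal words, inclusion is $\Pi_2^p$-hard, and every function $z$ as in Condition INC satisfies $z(n)\ge2^{\Omega(n)}$.*

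The proof is in Appendix A.

## 5. Alphabets With at Most $d+2$ Letters

**Theorem 6** *Let $2\le|\Sigma|\le d+2$. In both versions, inclusion is undecidable for pairs of surplus at most $d$.*

It suffices to treat $|\Sigma|=d+2$, so let $\Sigma=\{a,b,c_1,\dots,c_d\}$ throughout this section. We will use the terminal words

$$t=a^K\,c_1\cdots c_d\;c_1\cdots c_d\,b^K,\qquad t'=a^K\,c_1\cdots c_d\,b^K .$$

Lemma 3 fails for these words: any letter inserted in the middle of $t$ can be used by an embedding of $t'$. Mousawi and Zilles (2026) exploit the same phenomenon for the binary word $aab$.

As in the reductions of Jiang et al. (1995), one pattern will generate candidate certificates and the other will accept the faulty ones. Our certificates are 2-colourings of a graph, written in the middle gap. A fault is exhibited by placing two equal terminals on the ends of an edge, so no comparison of substrings is needed.

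The difficulty is that gap vectors can be added, which might combine several legitimate tests into a spurious one. To prevent this, each test also moves some terminals outside the middle gap. A combination of tests then moves some terminal to a position that holds the wrong letter.

### 5.1. Graphs

**Definition 7** *A* graph scheme *is a list of triples $(\zeta_j,\zeta'_j,S_j)$, $1\le j\le J$, where $J\ge1$, $1\le\zeta_j<\zeta'_j\le3$, and $S_j$ is a linear subset of $\{(n,i,i')\mid 1\le i,i'\le n\}$. For $n\ge1$, it defines the graph $G_n$ on $\{1,2,3\}\times\{1,\dots,n\}$ that joins $(\zeta_j,i)$ to $(\zeta'_j,i')$ whenever $(n,i,i')\in S_j$.*

Halting of deterministic two-counter machines started with empty counters is undecidable (Minsky, 1967). The next lemma uses Minsky's coding of counters by prime powers.

**Lemma 8** *From such a machine $M$ one can compute two graph schemes, defining graphs $G_n$ and $G'_n$, with the following properties.*

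1. *If $M$ does not halt, then no $G_n$ is bipartite. If $M$ halts, then $G_n$ is bipartite for all large $n$.*
2. *$G'_1\subseteq G'_2\subseteq\cdots$, and $M$ halts iff some $G'_n$ is not bipartite.*

**Proof** Add a third counter that is incremented in every step. Let the states be $0,\dots,\nu-1$, with $\nu\ge2$. Encode state $q$ with counter values $k_1,k_2,k_3$ as $q+\nu\,2^{k_1}3^{k_2}5^{k_3}$.

Define a partial function $f$ on the positive integers. Let $f(1)$ encode the initial configuration. For a non-halting state $q$ and $y\ge1$, obtain $f(q+\nu y)$ by executing the instruction of $q$, using divisibility tests, multiplications and divisions of $y$ by constants. Leave $f$ undefined elsewhere. The graph of $f$ is Presburger definable. If $M$ does not halt, the orbit of $1$ is unbounded. Otherwise it ends at a number where $f$ is undefined.

Write $x_i=(1,i)$, $y_i=(2,i)$ and $\star=(3,1)$. For $i\le n$, both $G_n$ and $G_n'$ have the edges

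$$x_iy_i,\qquad y_ix_{f(i)}\ \text{ if } f(i)\le n,\qquad x_1\star,\qquad y_i\star\ \text{ if $i$ is marked}.$$

In $G_n$, the number $i$ is *marked* if $f(i)$ is defined and exceeds $n$. In $G'_n$, it is marked if $f(i)$ is undefined. These edge relations are Presburger definable in $(n,i,i')$, so they yield graph schemes.

Both statements follow from one claim: the graph has an odd cycle iff the orbit of $1$ reaches a marked number without leaving $\{1,\dots,n\}$.

If $1=i_0,\dots,i_r$ is such an orbit, then $\star,x_{i_0},y_{i_0},\dots,x_{i_r},y_{i_r}$ is an odd cycle. Conversely, deleting $\star$ leaves only edges between $x$-vertices and $y$-vertices. An odd cycle therefore contains $x_1\star$ and $y_i\star$ for some marked $i$. The rest of the cycle connects $1$ to $i$ through pairs $\{k,f(k)\}\subseteq\{1,\dots,n\}$. In each such pair $k\ne i$, so $k$ reaches $i$ within $\{1,\dots,n\}$ iff $f(k)$ does. Hence $1$ reaches $i$ within $\{1,\dots,n\}$. ■

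### 5.2. The Vectors

Fix a graph scheme and set $K=2J+3$. The words $t$ and $t'$ have lengths $m=2K+2d$ and $m'=2K+d$. The *middle gap* of $t$ has number $h=K+d$. Define $v\in\mathbb N^{m+1}$ by the symmetry $v_k=v_{m-k}$ and

$$v_0=1,\qquad v_k=\begin{cases}2&k\text{ even}\\3&k\text{ odd}\end{cases}\quad(0<k<h),\qquad v_h=8d+8 .$$

Let $V=|v|$, and note that $V\ge11$ and $V>d$.

We describe positions by linear forms in $\xi=(\mu,\lambda,i,i')\in\mathbb N^4$:

$$P_k=k\mu+(v_0+\dots+v_{k-1})\lambda\quad(0\le k\le m+1),\qquad C(\zeta,i)=P_h+2\zeta\lambda+i .$$

For $\mu=1$, the value $P_k$ is the position of $t_k$ in a filling of $\lambda v$. The values $C(\zeta,i)$ with $1\le\zeta\le3$ and $1\le i\le\lambda$ are then distinct positions in the middle gap, which we call *cells*.

A *placement* assigns a form $Q_k$ to each letter $t'_k$. We always set $Q_0=0$ and $Q_{m'+1}=P_{m+1}$. The *home placement* is $Q^\circ_k=P_k$ for $k\le h$ and $Q^\circ_k=P_{k+d}$ for $k>h$.

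The other placements are indexed by *modes* $T$. Each mode has a linear set $S_T$ and a placement $Q^T$, which agrees with $Q^\circ$ except as follows.

- **Mode $(a,j)$**, for $1\le j\le J$, has $S_T=S_j$. The last two letters $a$ go to cells: $Q^T_{K-1}=C(\zeta_j,i)$ and $Q^T_K=C(\zeta'_j,i')$. In addition, $Q^T_k=P_{k+1}$ for $2j\le k\le K-2$, and $Q^T_k=P_{k+d}$ for $K<k\le h$.
- **Mode $(b,j)$**, for $1\le j\le J$, has $S_T=S_j$. The first two letters $b$ go to cells: $Q^T_{h+1}=C(\zeta_j,i)$ and $Q^T_{h+2}=C(\zeta'_j,i')$. In addition, $Q^T_{m'+1-k}=P_{m-k}$ for $2j\le k\le K-2$.
- **Mode $(c_r,\zeta)$**, for $1\le r\le d$ and $1\le\zeta\le3$, has $S_T=\{(n,i,1)\mid1\le i\le n\}$. The letter $c_r$ goes to a cell: $Q^T_{K+r}=C(\zeta,i)$. In addition, $Q^T_k=P_{k+d}$ for $K+r<k\le h$.

Define the linear map $F_T$ by $F_T(\xi)_k=Q^T_{k+1}-Q^T_k-\mu$ for $0\le k\le m'$, and define $F_\circ$ likewise. Three properties follow from the definitions.

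**(F1)** $F_\circ(\xi)=\mu u+\lambda v'$, where $u$ has entry $d$ in coordinate $h$ and is zero elsewhere, and $v'$ is a vector with positive entries, $v'_0=1$ and $|v'|=V$. If $d=0$, then $u=0$ and $v'=v$.

**(F2)** $F_T(\xi)_0=\lambda$ and $|F_T(\xi)|=d\mu+V\lambda$. This holds because $Q_1^T=P_1$ and the sum telescopes.

**(F3)** If $i,i'\le\lambda$, then all entries of $F_T(\xi)$ are at least $\lambda-\mu$. Indeed, consecutive forms $P_k$ differ by at least $\lambda$, and so do the two cell forms of a mode. All cell forms lie between $P_h+2\lambda$ and $P_{h+1}-\lambda$.

Write $S_T=o_T+\langle Y_T\rangle$ with non-zero periods. Since $i,i'\le n$ holds throughout $S_T$, the offset and every period is a triple $(n,i,i')$ with $n\ge1$ and $i,i'\le n$. Define

- the *basic vectors* of $T$, namely $F_T(1,o_T)$ and $F_T(0,y)$ for $y\in Y_T$;
- the *lift* of $T$, namely $\hat v_T=F_T(0,V,0,0)-v'$.

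These vectors are non-negative by (F3). Let $B$ list the basic vectors of all modes, and let $\Lambda$ list the lifts. Lifts are needed only in the non-erasing case, where they compensate for the letters that every variable must receive.

Finally, let $e=(0,\dots,0,d+1)$, in whichever dimension is required, and let $\varphi(g)=|g|-Vg_0$. Then

$$\varphi(F_T(\xi))=d\mu,\qquad\varphi(v')=0,\qquad\varphi(u)=d,\qquad\varphi(e)=d+1 .$$

Choose $\rho\ge1$ so large that

$$e'=\rho(v'+e)-e-\operatorname{sum}(B)-\operatorname{sum}(\Lambda)$$

is non-negative and satisfies $\varphi(e')>d$. Let $D$ be the list $B,\Lambda,e,e'$. By construction, $\operatorname{sum}(D)=\rho(v'+e)$.

### 5.3. The Embeddings

Fillings in this subsection refer to $t$. We first show that faults are detected.

**Lemma 9** *Suppose $G_n$ is not bipartite. Let $\kappa,s\in\mathbb N$ and $\lambda=n+\kappa V$. In every filling of $\lambda v+se$, the word $t'$ has an embedding whose gap vector lies in $\kappa v'+se+\kappa\hat v_T+\langle B\rangle$ for some mode $T$.*

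**Proof** Consider the cells $C(\zeta,i)$ with $i\le n$. If one of them holds a letter $c_r$, take $T=(c_r,\zeta)$ and $i'=1$. Otherwise these cells colour $G_n$ with $a$ and $b$. Some edge, given by a triple $(n,i,i')\in S_j$, is then monochromatic. Take $T=(a,j)$ or $T=(b,j)$ according to its colour.

In either case $(n,i,i')\in S_T$, and the positions $Q^T_k(1,\lambda,i,i')$ form an embedding of $t'$. Its gap vector is

$$F_T(1,\lambda,i,i')+se=F_T(1,n,i,i')+\kappa(\hat v_T+v')+se,$$

and $F_T(1,n,i,i')\in\langle B\rangle$ by linearity. ■

For the converse, let $\lambda\ge1$ and $s\in\mathbb N$, and let $\chi$ be a colouring of $\{1,2,3\}\times\{1,\dots,\lambda\}$ with $a$ and $b$. Define $w(\lambda,s,\chi)$ as the following filling of $\lambda v+se$. The gaps to the left of the middle gap contain only $b$. Each cell $C(\zeta,i)$ holds $\chi(\zeta,i)$. All remaining gap positions hold $a$.

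**Lemma 10** *Let $\lambda_0\in\mathbb N$. Suppose an embedding of $t'$ in $w(\lambda,s,\chi)$ has gap vector $g=\lambda_0v'+se+g'$, where $g'$ is written as a sum of vectors from $D,u,v'$, with repetitions allowed. Let $N$ be the number of summands $v'$. Then one of the following holds.*

1. *No summand is from $D$, and $\lambda=\lambda_0+N$.*
2. *The number of lifts among the summands is $\kappa=\lambda_0+N$, we have $\lambda-\kappa V\ge1$, and $G_{\lambda-\kappa V}$ has an edge that is monochromatic under $\chi$.*

**Proof** *Step 1: the positions of the embedding.* The word begins with $b^\lambda$, so $g_0\ge\lambda$. Its length gives $|g|=V\lambda+s(d+1)+d$. Thus

$$\varphi(g')=d-V(g_0-\lambda).$$

Every summand has $\varphi\ge0$, and $V>d$. Hence $g_0=\lambda$ and $\varphi(g')=d$. In particular, neither $e$ nor $e'$ is a summand.

For each mode $T$, let $\xi_T=(\mu_T,\lambda_T,i_T,i'_T)$ be the sum of the arguments of $F_T$ over the summands that belong to $T$. Here a lift contributes $(0,V,0,0)$. Call $T$ *used* if it has a summand. We have $\mu_T,i_T,i'_T\le\lambda_T$, and $T$ is used iff $\lambda_T>0$.

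If there are $\kappa$ lifts and $U$ summands $u$, then

$$g=(\lambda_0+N-\kappa)v'+Uu+se+\sum_TF_T(\xi_T).$$

Coordinate $0$ of this equation reads

$$\lambda=\lambda_0+N-\kappa+\sum_T\lambda_T.\tag{2}$$

Since $\kappa V\le\sum_T\lambda_T$ and $V\ge11$, it follows that

$$\sum_T\lambda_T\le1.1\,\lambda.\tag{3}$$

From $\varphi(g')=d$ we obtain $(U+\sum_T\mu_T)\,u=u$; this is trivial if $d=0$. Together with (2) and (F1), it gives

$$g=u+\lambda v'+se+\sum_T(F_T-F_\circ)(\xi_T).$$

Adding up the first $k$ coordinates shows that $t'_k$ is placed at position

$$Q^\circ_k(1,\lambda,0,0)+\sum_T(Q^T_k-Q^\circ_k)(\xi_T).\tag{4}$$

We call the term of $T$ in (4) the *shift* of $t'_k$ by $T$.

*Step 2: modes $(a,j)$ and $(b,j)$.* Let $2\le k\le K-2$. Each mode $T=(a,j)$ with $2j\le k$ shifts $t'_k=a$ by $\mu_T+v_k\lambda_T$, and no other mode shifts it. By (3), the total shift lies between $0$ and $4.4\lambda$. The next two occurrences of $a$ to the right of the home position are at distances $1+v_k\lambda$ and $2+5\lambda$. So the total shift is either $0$ or $1+v_k\lambda$.

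Suppose some mode $T=(a,j)$ is used, and choose $j$ minimal. Then $T$ is the only used mode that shifts $t'_{2j}$ and $t'_{2j+1}$. Hence

$$\mu_T+2\lambda_T=1+2\lambda,\qquad\mu_T+3\lambda_T=1+3\lambda,$$

which means $(\mu_T,\lambda_T)=(1,\lambda)$. Now $T$ alone accounts for the full shift of $t'_{K-2}$. Any other used mode $(a,j')$ would increase that shift, so there is none.

The letters $t'_{m'+1-k}=b$ behave symmetrically, with shifts to the left. Thus at most one mode $(b,j)$ is used, and it too has $(\mu_T,\lambda_T)=(1,\lambda)$. By (3), modes of these two kinds cannot both be used.

*Step 3: modes $(c_r,\zeta)$.* Suppose such a mode is used, and choose $r$ minimal. The word contains exactly two occurrences of $c_r$. One is the home position of $t'_{K+r}$. The other lies at a distance $\Delta>(8d+8)\lambda$ to its right.

A used mode $T=(c_r,\zeta)$ shifts $t'_{K+r}$ by

$$(P_h-P_{K+r})(\xi_T)+2\zeta\lambda_T+i_T .$$

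This is positive and at most $4(d-r)\lambda_T+7\lambda_T\le(4d+3)\lambda_T$. By (3), the sum of these shifts lies strictly between $0$ and $\Delta$.

The only other used mode that can shift $t'_{K+r}$ is a mode $(a,j)$. By Step 2, its shift is exactly $\Delta$. Whether or not such a mode is used, the total shift is neither $0$ nor $\Delta$, a contradiction.

*Step 4: conclusion.* If no mode is used, then $\kappa=0$, and (2) gives statement 1.

Otherwise exactly one mode $T$ is used. It is $(a,j)$ or $(b,j)$, and $(\mu_T,\lambda_T)=(1,\lambda)$. Equation (2) gives $\kappa=\lambda_0+N$. Since $\mu_T=1$, the vector $F_T(1,o_T)$ occurs exactly once, so $(\lambda-\kappa V,i_T,i'_T)\in S_j$. By (4), the embedding is $Q^T(\xi_T)$. It places two equal letters on the cells $C(\zeta_j,i_T)$ and $C(\zeta'_j,i'_T)$, which gives statement 2. ■

### 5.4. Proof of Theorem 6

Given a machine $M$, apply the construction to the first scheme of Lemma 8. In each version we give a pair of surplus $d$ for which inclusion holds iff $M$ does not halt.

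*Non-erasing patterns.* Let $\beta=[t';D]$. Let $\alpha=[t;A]$, where $A$ consists of $\rho V+1$ copies of $v$ and $\rho$ copies of $e$. Then

$$\Gamma(\alpha)=\{\lambda v+se\mid\lambda>\rho V,\ s\ge\rho\},\qquad\Gamma(\beta)=\rho v'+\rho e+\langle D\rangle .$$

If $M$ does not halt, then Lemma 9 with $\kappa=\rho$ shows $L(\alpha)\subseteq L(\beta)$.

If $M$ halts, choose $n$ such that $G_n$ is bipartite. Let $\lambda=n+\rho V$, and let $\chi$ extend a proper 2-colouring of $G_n$. Then $w(\lambda,\rho,\chi)\in L(\alpha)$. If this word were in $L(\beta)$, Lemma 10 would apply with $\lambda_0=\rho$ and $N=0$. Its first alternative fails because $\lambda>\rho$. Its second fails because $\chi$ is proper on $G_n$.

*Erasing patterns.* Write $B+v'$ for the list obtained by adding $v'$ to each member of $B$, and put

$$\alpha_*=[t;v],\qquad\beta_*=[t';\,B,\ B+v',\ u,\ 2v'].$$

The vectors $B+v'$ and $2v'$ are included for use in Section 6.

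Suppose $M$ does not halt. For $\lambda\ge1$, Lemma 9 with $\kappa=s=0$ puts all fillings of $\lambda v$ in $L_*(\beta_*)$. The only filling for $\lambda=0$ is $t$, where the home placement has gap vector $u$. Hence $L_*(\alpha_*)\subseteq L_*(\beta_*)$.

Suppose $M$ halts. Choose an odd $\lambda$ such that $G_\lambda$ has a proper 2-colouring $\chi$. Then $w(\lambda,0,\chi)\in L_*(\alpha_*)$. If this word were in $L_*(\beta_*)$, we could split the summands from $B+v'$ and the summands $2v'$, and apply Lemma 10 with $\lambda_0=0$. In the first alternative, all copies of $v'$ come from $2v'$, so $\lambda=N$ is even. In the second, $\kappa=0$ because there are no lifts, so $G_\lambda$ has a monochromatic edge. Both are impossible. ■

## 6. The Equivalence Problem for Erasing Patterns

Over two letters the construction has surplus $0$, so $t=t'$. This allows us to pass from inclusion to equivalence.

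**Theorem 11** *Let $|\Sigma|=2$. It is undecidable whether $L_*(p,R)=L_*(p,R')$, even if $R'$ results from $R$ by adding a single pair.*

**Proof** With $d=0$, Section 5.4 gives $\alpha_*=[t;v]$ and $\beta_*=[t;B,B+v,2v]$. Let

$$\beta_*^+=[t;\,B,\ B+v,\ v,\ v].$$

Adding one pair to the relation of $\beta_*^+$ merges its last two groups and yields $\beta_*$.

For $g$ in $B$ and $N\in\mathbb N$, the vector $g+Nv$ is the sum of a multiple of $2v$ and either $g$ or $g+v$. Thus $\Gamma_*(\beta_*^+)=\Gamma_*(\beta_*)\cup\langle v\rangle$, and so

$$L_*(\beta_*^+)=L_*(\beta_*)\cup L_*(\alpha_*).$$

Hence $\beta_*^+$ and $\beta_*$ are equivalent iff $L_*(\alpha_*)\subseteq L_*(\beta_*)$, which holds iff $M$ does not halt. ■

With the result of Mousawi and Zilles (2025) for larger alphabets, this settles erasing equivalence for every non-unary alphabet.

There are consequences for teaching. Suppose each description of a language is assigned a finite set of correctly labelled words. Following Kirkpatrick et al. (2019), call the assignment *non-clashing* if two descriptions are equivalent whenever each is consistent with the set of the other.

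**Corollary 12** *There is no computable non-clashing assignment for*

1. *erasing equal-length patterns over two letters, or*
2. *unions of two non-erasing equal-length patterns, over any finite alphabet with at least two letters.*

**Proof** Membership is decidable, so such an assignment would decide equivalence by two consistency checks. In the first case this contradicts Theorem 11. In the second it contradicts Theorem 6, since $L(\alpha)\cup L(\beta)=L(\beta)\cup L(\beta)$ iff $L(\alpha)\subseteq L(\beta)$. ■

For the first class, the result of Mousawi and Zilles (2026) rules out all assignments that use only positive examples. Corollary 12 shows that negative examples do not help a computable teacher. The second statement contrasts with the linear-size sets that Holte et al. (2022) compute for single patterns over three or more letters.

## 7. A Note on Long Strings

Short strings may be the only ones that separate two patterns, as with $x_1$ and $x_1x_2$ under the empty relation. Call two patterns *almost equivalent* if their non-erasing languages differ in only finitely many words.

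**Theorem 13** *Almost equivalence is decidable if $|\Sigma|\ge3$. It is undecidable if $|\Sigma|=2$, even for patterns $(p,R)$ and $(p,R')$ whose relations differ in a single pair.*

**Proof** Let $|\Sigma|\ge3$. If $\alpha$ has fewer terminals than $\beta$, then by Lemma 3 every vector in $\Gamma(\alpha)$ has a filling outside $L(\beta)$. In that case the patterns are almost equivalent iff neither has a variable.

Suppose instead that they have equally many terminals. Then $L(\alpha)\setminus L(\beta)$ is finite iff only finitely many vectors violate the inclusion on the right of (1). This is expressible in Presburger arithmetic, and the same holds with $\alpha$ and $\beta$ exchanged.

Now let $|\Sigma|=2$. Apply the construction with $d=0$ to the second scheme of Lemma 8, and put

$$\gamma=[t;\,D,\ D+v,\ 2v],\qquad\gamma^+=[t;\,D,\ D+v,\ v,\ v].$$

Both lists have the sum $\lambda_0v+2\rho e$, where $\lambda_0$ is $2\rho+2$ plus the length of the list $D$. As in the proof of Theorem 11, the relations differ in one pair, and

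$$\Gamma(\gamma^+)=\Gamma(\gamma)\cup\{\lambda v+2\rho e\mid\lambda\ge\lambda_0\}.$$

If $M$ halts, then $G'_n$ is non-bipartite for all large $n$. By Lemma 9 with $\kappa=\lambda_0$, all fillings of $\lambda v+2\rho e$ lie in $L(\gamma)$ once $\lambda$ is large. So the patterns are almost equivalent.

If $M$ does not halt, take any $\lambda>\lambda_0$ with $\lambda-\lambda_0$ odd, and a proper 2-colouring $\chi$ of $G'_\lambda$. Then $w(\lambda,2\rho,\chi)\in L(\gamma^+)$. If this word were in $L(\gamma)$, Lemma 10 would apply. In its first alternative $N$ is even, contradicting the parity of $\lambda-\lambda_0$. Its second alternative fails because $G'_{\lambda-\kappa V}\subseteq G'_\lambda$. So the languages differ in infinitely many words. ■

## 8. Conclusions

The three letters in the test of Holte et al. are the first case of an exact rule: a one-sided test with bounded substitutions needs one further letter for each surplus terminal. With enough letters, inclusion is a question about semilinear sets. With one letter fewer, terminals can inspect the contents of a gap, and equal-length constraints alone suffice to encode halting.

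Some quantitative questions remain. Above the threshold, the optimal substitution length for non-erasing patterns lies between $2^{\Omega(n)}$ and $2^{n^{O(1)}}$, and we have not proved corresponding lower bounds for erasing patterns. Below the threshold, our erasing pattern $\alpha_*$ has a single group, while the number of groups of $\beta_*$ depends on the machine. We do not know whether inclusion remains undecidable when both patterns have a bounded number of groups.

## References

D. Angluin. Finding patterns common to a set of strings. *J. Comput. Syst. Sci.*, 21:46–62, 1980.

D. D. Freydenberger and D. Reidenbach. Bad news on decision problems for patterns. *Inf. Comput.*, 208:83–96, 2010.

M. Geilke and S. Zilles. Learning relational patterns. In *ALT*, pages 84–98, 2011.

S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.*, 16:285–296, 1966.

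R. C. Holte, S. M. Mousawi, and S. Zilles. Distinguishing relational pattern languages with a small number of short strings. In *ALT*, PMLR 167, 2022.

D. T. Huynh. The complexity of semilinear sets. *Elektron. Inf.verarb. Kybern.*, 18:291–338, 1982.

D. T. Huynh. A simple proof for the $\Sigma_2^p$ upper bound of the inequivalence problem for semilinear sets. *Elektron. Inf.verarb. Kybern.*, 22:147–156, 1986.

K. Jansen, D. Nowotka, L. Pirotton, C. Wambsganz, and M. Wiedenhöft. An analysis of decision problems for relational pattern languages under various constraints. arXiv:2512.07476, 2025.

T. Jiang, A. Salomaa, K. Salomaa, and S. Yu. Decision problems for patterns. *J. Comput. Syst. Sci.*, 50:53–63, 1995.

D. G. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In *ALT*, pages 506–528, 2019.

M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

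S. M. Mousawi and S. Zilles. Positive characteristic sets for relational pattern languages. arXiv:2511.12039, 2025.

S. M. Mousawi and S. Zilles. Learning erasing equal-length relational pattern languages in the limit from positive data over binary alphabets. arXiv:2610.39156, 2026.

D. Nowotka and M. Wiedenhöft. The equivalence problem of E-pattern languages with length constraints is undecidable. In *CPM*, LIPIcs 331, article 4, 2025.

T. Shinohara. Polynomial time inference of extended regular pattern languages. In *RIMS Symposium on Software Science and Engineering*, pages 115–127, 1982.

H. U. Simon. On the containment problem for linear sets. In *STACS*, pages 55:1–55:12, 2018. arXiv:1710.04533.

## Appendix A. Proof of Proposition 5

For patterns with identical terminal words and $|\Sigma|\ge3$, statement (1) says that $L(\alpha)\subseteq L(\beta)$ iff $\Gamma(\alpha)\subseteq\Gamma(\beta)$. In both parts below, $t$ is a power of $a$ whose length fits the dimension of the vectors.

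*Hardness.* Deciding $o+\langle A\rangle\subseteq o'+\langle A'\rangle$ for linear subsets of $\mathbb N^k$, with $k$ part of the input, is $\Pi_2^p$-hard even when all numbers are written in unary (see Simon, 2018).

Given an instance, append a zero coordinate to all its vectors. Let $Z$ be the set of the $k+1$ vectors whose last coordinate is $1$ and whose first $k$ coordinates form the zero vector or a unit vector. Choose two equally long lists $Z_1,Z_2$ over $Z$, each containing every member of $Z$, such that

$$\operatorname{sum}(Z_1)-\operatorname{sum}(Z_2)=\big(o-\operatorname{sum}(A)\big)-\big(o'-\operatorname{sum}(A')\big).$$

To do so, adjust each of the first $k$ coordinates with its own member of $Z$, and then equalize the lengths with copies of $(0,\dots,0,1)$. The lists have polynomial length.

Let $\alpha=[t;A,Z_1]$ and $\beta=[t;A',Z_2]$. Then $\Gamma(\alpha)\subseteq\Gamma(\beta)$ iff

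$$o+\langle A\rangle+\langle Z\rangle\subseteq o'+\langle A'\rangle+\langle Z\rangle .$$

This follows from the original inclusion. It also implies the original inclusion, by restriction to vectors with last coordinate $0$.

*Substitution length.* For $k\ge1$ and parameters $X,Y\in\mathbb N$, consider the following system in non-negative integer unknowns $y_l,\bar y_l,s_l$:

$$y_0+s_0=Y,\qquad y_k=X,$$

$$y_l+\bar y_l=X,\qquad y_{l+1}+2\bar y_l+s_{l+1}=2X\qquad(0\le l<k).$$

A solution satisfies $y_0\le Y$ and $y_{l+1}\le2y_l$, so $X\le2^kY$. Conversely, if $X\le2^kY$, then $y_l=\min(X,2^lY)$ extends to a solution.

Let $A$ list the columns of the coefficient matrix, and write the right-hand side as $Xr_1+Yr_2$. We have shown that

$$Xr_1+Yr_2\in\langle A\rangle\iff X\le2^kY .$$

The patterns $\alpha=[t;A,r_1,r_2]$ and $\beta=[t;A]$ have length $O(k)$. Every word in $L^{(2^k)}(\alpha)$ is a filling of a vector in $\Gamma(\beta)+Xr_1+Yr_2$ with $X\le2^k$ and $Y\ge1$. Such a vector lies in $\Gamma(\beta)$, so $L^{(2^k)}(\alpha)\subseteq L(\beta)$. However,

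$$\operatorname{sum}(A)+(2^k+1)r_1+r_2\in\Gamma(\alpha)\setminus\Gamma(\beta),$$

so $L(\alpha)\not\subseteq L(\beta)$. Hence $z(n)\ge2^{\Omega(n)}$. ■
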